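# Served Neat: Sharp Approximation Factors for Surrogate Reward Tilting at Finite Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

When an oracle reward $R^*$ cannot be queried at inference, a generative model can be steered by a learned composition of cheap surrogates. Sargood et al. (2026) analyze this approach as the tilt strength $\beta$ tends to zero, and their preference guarantee contains an uncontrolled mismatch term. We give guarantees at every $\beta$, measured against the smallest KL divergence $\mathcal K_{\min}$ that any composition attains. For value feedback, we determine the exact worst-case factor by which regression exceeds $\mathcal K_{\min}$. For rankings, we introduce **N**ull-rank **E**xtr**A**polation for **T**ilting (NEAT), a convex loss on the top few positions. Given long enough lists and a rich enough class, it reaches $\beta\mathcal K_{\min}+\varepsilon$ for every $\beta\ge1$, and no method that sees only ranked surrogate values has a better factor. For $\beta<1$, every such method has a factor exponential in the reward range. Plackett–Luce likelihood fitting has an exponential factor at every $\beta$ and every list length.

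## 1 Introduction

The reward that matters in an application is often too expensive to evaluate during generation. Sargood et al. (2026) address this by fitting a composition $g$ of surrogate rewards to offline oracle values or rankings. The tilt $q_g$ then stands in for the oracle tilt $q^*$. Their main theorems relate the fitting loss to $\mathrm{KL}(q^*\|q_g)$ to leading order as $\beta\downarrow0$.

This leaves two gaps. First, steering is used at finite strength, where a direct change of measure from prediction error costs a factor exponential in $\beta$. Second, their preference bound contains the distance between the Plackett–Luce (PL) population fit and the conditional mean reward. More data does not reduce this term, and it is not bounded in terms of the quality of the surrogates. We therefore ask: *at a fixed tilt strength, how close can learning come to the best composition?*

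**Present work.** We answer with approximation factors relative to the floor $\mathcal K_{\min}$. Let $\Delta$ be the range of $R^*$.

1. **Methods.** NEAT extrapolates the top positions of a ranking to a fictitious position zero. Its guarantee covers nonconvex classes and finite samples.
2. **Theory.** We prove remainder-free steering, gain and gap bounds at all $\beta$. Regression has an exactly determined factor, at most $2+\beta\Delta$. NEAT has factor $\beta$ for $\beta\ge1$, so at $\beta=1$ it reaches the floor.
3. **Limits.** The factor $\beta$ is optimal, and no range-free factor exists for $\beta<1$. PL fitting can stay one nat from $q^*$ while $\mathcal K_{\min}=O(e^{-\Delta})$.

## 2 Background and Preliminaries

**Notation.** Let $p$ be the base law, $R^*$ a bounded oracle reward, and $\mathbf R$ the vector of surrogates. Set $\Delta=\operatorname{ess\,sup}R^*-\operatorname{ess\,inf}R^*$. A composition $g$ has score $f=g\circ\mathbf R$. For $\beta>0$, write $q^*\propto p\,e^{\beta R^*}$, $q_g\propto p\,e^{\beta f}$ and $Z=\mathbb E e^{\beta R^*}$. Unmarked moments are under $p$. Define

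$$\mu=\mathbb E[R^*\mid\mathbf R],\qquad \bar v=\mathbb E(R^*-\mu)^2,\qquad \mathrm{MSE}(g)=\mathbb E(f-R^*)^2,$$

$$\mu_s=s^{-1}\log\mathbb E[e^{sR^*}\mid\mathbf R]\quad(s>0),\qquad \mu_0=\mu,\qquad \varphi(x)=e^{-x}-1+x.$$

By Jensen's inequality, $\mu_s$ is nondecreasing in $s$.

### 2.1 Surrogate tilts and the information floor

A composition only reweights level sets of $\mathbf R$. Let $\kappa=\mathrm{KL}(q^*(\cdot\mid\mathbf R)\,\|\,p(\cdot\mid\mathbf R))$. Then

$$\mathcal K_{\min}:=\min_g\mathrm{KL}(q^*\|q_g)=\mathbb E_{q^*}\kappa,$$

with the minimum attained at $f=\mu_\beta$ (Sargood et al., 2026, Proposition 1). Their Theorem 1 gives $\mathrm{KL}(q^*\|q_g)=\frac{\beta^2}2\mathrm{MSE}(g)+O(\beta^3)$ for a fixed bounded score with $\mathbb Ef=\mathbb ER^*$.

### 2.2 Preference modelling

A PL ranking with utilities $R^*$ can be generated by giving each candidate $x$ an independent exponential clock of rate $w(x)=e^{R^*(x)}$ and listing the candidates as their clocks ring (Yellott, 1977). We call $w$ the *weight*.

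Theorem 2 of Sargood et al. concerns a convex, range-bounded class with population PL minimizer $g_{\rm PL}$. At zero excess loss, its KL bound is

$$\tfrac{\beta^2}2\big[\bar v+\operatorname{Var}(g_{\rm PL}\circ\mathbf R-\mu)\big]+O(\beta^3).$$

The variance is the mismatch term.

## 3 Method

### 3.1 Problem Setup

Throughout, $J$ is a compact interval of length $|J|$ containing the values of $R^*$ and of the scores in our upper bounds. For $\alpha\in\{0,1\}$, define

$$\Lambda_\alpha=Z^{-1}\max_{u\in J}e^{(\beta-\alpha)u}.$$

**(i) Value feedback.** We observe $R^*$ on samples from $p$.

**(ii) Preference feedback.** Each of $M$ independent queries draws $m$ independent candidates from $p$ and returns their PL order $x_{(1)},\dots,x_{(m)}$. Shifting $R^*$ changes neither rankings nor tilts, so we normalize $\mathbb Ew=1$ for the upper bound. The learner knows $J$, and we set $C=e^{\max J}\ge1$. The choice $J=[-\Delta,\Delta]$ always contains the normalized oracle.

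### 3.2 Training NEAT

**Value feedback.** We use least squares, whose excess risk is

$$\mathcal E_0(g)=\mathrm{MSE}(g)-\bar v=\mathbb E(f-\mu)^2.$$

**Preference feedback.** For a depth $1\le n\le m$, the NEAT loss of one query is

$$\ell(g)=\frac1m\sum_{i=1}^m e^{f(x_{(i)})}+\sum_{j=1}^n(-1)^j\binom nj f(x_{(j)}).\tag{1}$$

It is convex in the scores and needs only the top $n$ positions to be ordered. The law of $x_{(j)}$ is close to a polynomial in $j$ whose value at $j=0$ is $w\,p$, and the binomial coefficients carry out this extrapolation.

Let $L(g)=\mathbb E\ell(g)$ and $\mathcal E_1(g)=L(g)-\inf L$, with the infimum over all measurable $J$-valued compositions.

### 3.3 Theoretical Results

We study two questions. ***Q1.** What factor over $\mathcal K_{\min}$ do these objectives achieve at finite strength?* ***Q2.** Can rankings be used more effectively?* Supporting results and proofs appear in Appendices A and B.

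**Value feedback.** Set $\rho_{\rm val}(0)=1$. For $b>0$ and $z_\theta=1-\theta+\theta e^b$, define

$$\rho_{\rm val}(b)=1+\sup_{0<\theta<1}\frac{\varphi(\log z_\theta-\theta b)}{\theta be^b/z_\theta-\log z_\theta}.\tag{2}$$

> **Theorem 1 (Value Regime).** Let $\beta>0$ and $\Gamma=e^{\beta|J|}$. Every $J$-valued composition satisfies (i)–(iii).
>
> (i) *(Steering.)*
> $$\mathrm{KL}(q^*\|q_g)\le\mathcal K_{\min}+\Big(\sqrt{(\rho_{\rm val}(\beta\Delta)-1)\mathcal K_{\min}}+\beta\sqrt{\Lambda_0\mathcal E_0(g)/2}\Big)^2.$$
>
> (ii) *(Reward gain.)* $\ \mathbb E_{q_g}R^*-\mathbb ER^*\ge\beta\big[\Gamma^{-1}\operatorname{Var}(\mu)-\Gamma\sqrt{\operatorname{Var}(\mu)\mathcal E_0(g)}\big]$.
>
> (iii) *(Reward gap.)* $\ \mathbb E_{q^*}R^*-\mathbb E_{q_g}R^*\le\beta\Gamma\big[(1+\beta\Delta/2)\bar v+\sqrt{\operatorname{Var}(\mu)\mathcal E_0(g)}\big]$.
>
> (iv) *(Exact factor.)* For $\Delta>0$, the supremum of $\mathrm{KL}(q^*\|q_\mu)/\mathcal K_{\min}$ over problems with range at most $\Delta$ and $\mathcal K_{\min}>0$ equals $\rho_{\rm val}(\beta\Delta)$. Moreover,
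> $$\rho_{\rm val}(b)-1\le(1+b)\min\{1,b^2/16\},$$
> and the ratio of the two sides tends to $1$ as $b\to0$ and as $b\to\infty$.

Letting $\beta\downarrow0$ recovers the KL upper bound, the gain bound and the gap bound of Sargood et al., with the same leading coefficients. Taking $f=\mu$ also recovers their $O(\beta^4)$ excess. At large $\beta$, the possibly exponential constant $\Lambda_0$ in (i) multiplies only the error that fitting can remove. Information missing from the surrogates costs a factor linear in $\beta\Delta$.

**Preference feedback.** Define

$$\rho_{\rm pref}=\begin{cases}\beta,&\beta\ge1,\\[2pt] 1+\tfrac12(1-\beta)\Delta\, e^{(1-\beta)\Delta},&0<\beta<1,\end{cases}\qquad\quad \eta=16Cn\Big(\frac{24Cn}m\Big)^n.$$

> **Theorem 2 (Preference Regime).** For every $\beta>0$ and every $J$-valued composition $g$:
>
> (i) *(Steering.)*
> $$\mathrm{KL}(q^*\|q_g)\le U(g):=\mathcal K_{\min}+\Big(\sqrt{(\rho_{\rm pref}-1)\mathcal K_{\min}}+\beta\sqrt{\Lambda_1(\mathcal E_1(g)+\eta|J|)}\Big)^2.$$
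>
> (ii) *(Reward gain and gap.)* The reward gains of $q_g$ and $q^*$ differ by at most $\Delta\sqrt{U(g)/2}$.
>
> (iii) *(List length.)* If $m\ge96Cn$, then $\eta\le8C\,2^{-n}$.
>
> (iv) *(Finite samples.)* Let $\hat g$ minimize the average of (1) over a finite class $\mathcal G$ of $J$-valued compositions. With probability at least $1-\delta$,
> $$\mathcal E_1(\hat g)\le\min_{g\in\mathcal G}\mathcal E_1(g)+(C+2^n|J|)\sqrt{2\log(2|\mathcal G|/\delta)/M}.$$

Fix $\beta$ and $J$, and note that $\mathcal K_{\min}\le\beta\Delta$. As $\varepsilon\downarrow0$, lists of length $O(C\log(1/\varepsilon))$ and a sufficiently small excess loss therefore give

$$\mathrm{KL}(q^*\|q_g)\le\rho_{\rm pref}\,\mathcal K_{\min}+\varepsilon,\tag{3}$$

uniformly over problems. This answers **Q1** without a mismatch term or a convexity assumption. The loss does not involve $\beta$, so one fit serves all strengths.

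**Limits of preference feedback.** The *ranking law* is the joint law of $(\mathbf R(x_{(1)}),\dots,\mathbf R(x_{(m)}))$. It is everything that unlimited data reveals to a method that sees candidates through their surrogates.

Call $c$ *achievable* if, for every $\varepsilon>0$, there are a list length and a rule from ranking laws to compositions with $\mathrm{KL}(q^*\|q_g)\le c\,\mathcal K_{\min}+\varepsilon$ on all problems of range at most $\Delta$. Let $\rho^*(\beta,\Delta)$ be the infimum of the achievable factors. It is nondecreasing in $\Delta$, and (3) gives $\rho^*\le\rho_{\rm pref}$.

> **Theorem 3 (Optimality).**
>
> (i) *(Strong tilts.)* For $\beta\ge1$, $\ \lim_{\Delta\to\infty}\rho^*(\beta,\Delta)=\beta$.
>
> (ii) *(Weak tilts.)* For $0<\beta<1$, there is $c_\beta>0$ such that, for all large $\Delta$,
> $$\rho^*(\beta,\Delta)\ge c_\beta\,\Delta^{-1}e^{(1-\beta)\Delta/(3-\beta)}.$$
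>
> (iii) *(Likelihood fitting.)* For every $\beta>0$ and all large $\Delta$, some problem of range $\Delta$ has $\mathcal K_{\min}\le6\cdot64^{1/\beta}e^{-\Delta}$, while the population PL minimizer over all compositions has $\mathrm{KL}(q^*\|q_{g_{\rm PL}})\ge1$ for every $m\ge2$.
>
> (iv) *(Bounded lists.)* For every $m\ge2$ and $\beta,\varepsilon>0$, there are two problems with the same ranking law, both with $\mathcal K_{\min}\le\varepsilon$, such that every composition has $\mathrm{KL}(q^*\|q_g)\ge1/2$ on one of them.

Parts (i) and (ii) answer **Q2**: the best range-free factor is exactly $\beta$ for $\beta\ge1$ and infinite for $\beta<1$. The threshold is set by the annotator's noise. If the ranking utilities are $R^*/\sigma$, it moves to $\beta=1/\sigma$.

Parts (iii) and (iv) show that both changes made in Theorem 2 are needed. No sharper analysis of PL fitting can give a range-free factor, and neither can any method with a fixed list length.

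## 4 Related work

**Reward error and steering.** Sargood et al. (2026) introduced the setting, the floor and its optimizer. At finite strength, Paes et al. (2026) bound the reward gap by a multiple of the $L^2$ reward error. Karczewski et al. (2026) express the divergence between two tilts through error variances along an interpolation, and Zhao et al. (2024) analyze KL-regularized learning under coverage conditions. Theorem 1(ii)–(iii) uses the same standard interpolation argument. These works do not give approximation factors relative to the best surrogate tilt. We borrow that viewpoint from density estimation (Bousquet et al., 2019). Our scalar inequalities use the moment method of Karlin and Studden (1966) and the functional domination technique of Sason and Verdú (2016).

**Misspecified preferences.** Bradley–Terry fitting under hidden context can depart from expected utility (Siththaranjan et al., 2024), and RLHF can have exponential welfare distortion with heterogeneous annotators (Gölz et al., 2025). Dong et al. (2026) decompose the prediction loss of rewards built on a coarse representation, and Pukdee et al. (2026) characterize the misspecified Bradley–Terry target. Here there is one correctly specified annotator, and the criterion is fidelity to its tilt.

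**Survival analysis and density ratios.** In the clock representation, unexplained reward is a frailty. Frailty is known to attenuate Cox estimates (Henderson and Oman, 1999), which is the effect behind Theorem 3(iii). It can also be hidden by a change of time, as with the stable frailties of Hougaard (1986). Lemma 4 is a bounded analogue of that construction. The loss (1) applies Richardson-type extrapolation in the rank to the density-ratio objective of Nguyen et al. (2010).

## 5 Conclusion

At finite tilt strength, regression loses exactly the factor $\rho_{\rm val}(\beta\Delta)$ in the worst case, and rankings cost exactly the factor $\beta$ when $\beta\ge1$. Theorem 2 is informative only for lists longer than a constant times $C$, which can be as large as $e^\Delta$. We show that the length must grow but do not determine its optimal rate. For $\beta<1$, our upper and lower exponents differ by the factor $3-\beta$. All results concern ideal tilts, and we have not evaluated NEAT empirically.

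## A Additional theoretical results

### A.1 Fitting error controls steering

Put $D=\beta(\mu_\beta-f)$. We have $\mathbb E_{q^*}[\beta R^*\mid\mathbf R]=\kappa+\beta\mu_\beta$ and $\mathbb E_{q^*}e^{-D}=\mathbb Ee^{\beta f}/Z$. Hence

$$\mathrm{KL}(q^*\|q_g)-\mathcal K_{\min}=\mathbb E_{q^*}D+\log\mathbb E_{q^*}e^{-D}\le\mathbb E_{q^*}\varphi(D).\tag{4}$$

Define the offsets $d_\alpha=\beta(\mu_\beta-\mu_\alpha)$ and the Bregman divergences $B_\alpha(s,t)=\int_t^s(s-u)e^{\alpha u}\,du\ge0$.

> **Lemma 1 (Transfer between strengths).** For $\alpha\in\{0,1\}$ and every $J$-valued composition,
> $$\mathrm{KL}(q^*\|q_g)\le\mathcal K_{\min}+\Big(\sqrt{\mathbb E_{q^*}\varphi(d_\alpha)}+\beta\sqrt{\Lambda_\alpha\,\mathbb EB_\alpha(f,\mu_\alpha)}\Big)^2.$$

> **Lemma 2 (The floor controls the offsets).** Almost surely,
> $$\varphi(d_0)\le(\rho_{\rm val}(\beta\Delta)-1)\kappa,\qquad \varphi(d_1)\le(\rho_{\rm pref}-1)\kappa.$$

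### A.2 Extrapolation to rank zero

Let $P_j(x)$ be the probability that $x$ takes position $j$ when ranked with $m-1$ independent draws from $p$. Set

$$\tilde w(x)=m\sum_{j=1}^n(-1)^{j-1}\binom njP_j(x).$$

> **Lemma 3 (Extrapolation bias).** If $0<w\le C$ and $\mathbb Ew=1$, then $|\tilde w-w|\le\eta$.

### A.3 Two-level problems

All lower bounds use a binary surrogate with levels $\mathsf A,\mathsf B$. A problem is specified by $p(\mathsf A)$ and the law of $w$ on each level. It can be realized on $\{\mathsf A,\mathsf B\}\times[0,1]$ with a uniform second coordinate. We leave $w$ unnormalized in these examples.

By choosing $p(\mathsf A)$, we can prescribe any $t=q^*(\mathsf A)\in(0,1)$. With $x=D_{\mathsf A}-D_{\mathsf B}$, the equality in (4) gives

$$\mathcal K_{\min}=t\kappa_{\mathsf A}+(1-t)\kappa_{\mathsf B},\qquad \mathrm{KL}(q^*\|q_g)-\mathcal K_{\min}=tx+\log(1-t+te^{-x}).\tag{5}$$

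For fixed $x$, the last expression is $t\varphi(x)+O(t^2)$.

> **Lemma 4 (Rankings hide a change of time).** Let $\xi_1,\dots,\xi_N$ be independent copies of a positive, nonconstant, finitely supported variable $\xi$, with average $\bar\xi$. Consider a problem with $w\sim\xi$ on $\mathsf A$ and $w\sim N\bar\xi$ on $\mathsf B$. If its range is at most $\Delta$, then for every $t\in(0,1)$,
> $$\rho^*(\beta,\Delta)\ge1+\frac{tx+\log(1-t+te^{-x})}{t\kappa_{\mathsf A}+(1-t)\kappa_{\mathsf B}},\qquad x=\log\frac{\mathbb E\xi^\beta}{\mathbb E\bar\xi^{\,\beta}}.$$

## B Proofs

Each proof uses only results proved before it.

### Lemma 1 (transfer between strengths)

Write $a=\mu_\alpha$, $b=\mu_\beta$ and $\lambda=Z\Lambda_\alpha$. Both $a$ and $b$ lie in $J$. Since $\beta^2B_\beta(s,b)=e^{\beta b}\varphi(\beta(b-s))$,

$$\mathbb E_{q^*}\varphi(D)=\beta^2\,\mathbb EB_\beta(f,b)/Z,\qquad \mathbb E_{q^*}\varphi(d_\alpha)=\beta^2\,\mathbb EB_\beta(a,b)/Z.$$

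By (4) and Minkowski's inequality, it suffices to show pointwise that

$$\sqrt{B_\beta(f,b)}\le\sqrt{B_\beta(a,b)}+\sqrt{\lambda B_\alpha(f,a)}.\tag{6}$$

The definitions give $B_\beta(f,a)\le\lambda B_\alpha(f,a)$ and

$$B_\beta(f,b)=B_\beta(a,b)+B_\beta(f,a)+(f-a)I,\qquad I=\int_b^ae^{\beta u}du.$$

This proves (6) when $(f-a)I\le0$. Two cases remain.

*Case $b<a<f$.* Here

$$I^2=2\int_b^ae^{\beta u}\int_u^ae^{\beta v}\,dv\,du\le2e^{\beta a}B_\beta(a,b),\qquad e^{\beta a}(f-a)^2\le2B_\beta(f,a).$$

Thus $(f-a)I\le2\sqrt{B_\beta(a,b)B_\beta(f,a)}$, which gives (6).

*Case $f<a<b$.* For $x,y\ge0$,

$$\varphi(x+y)=\varphi(x)+\varphi(y)+(1-e^{-x})(1-e^{-y}),$$

and $(1-e^{-x})^2\le2\varphi(x)$ by differentiation. So $\sqrt\varphi$ is subadditive on $[0,\infty)$. Taking $x=\beta(b-a)$ and $y=\beta(a-f)$ yields

$$\sqrt{B_\beta(f,b)}\le\sqrt{B_\beta(a,b)}+\sqrt{e^{\beta b}\varphi(y)/\beta^2}.$$

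The inequality $a<b$ forces $\alpha<\beta$. Therefore

$$\varphi(y)/\beta^2=\int_f^a(u-f)e^{\beta(u-a)}du\le e^{-\alpha a}B_\alpha(f,a).$$

Finally, $e^{\beta b}=\mathbb E[e^{\beta R^*}\mid\mathbf R]\le\lambda\,\mathbb E[e^{\alpha R^*}\mid\mathbf R]=\lambda e^{\alpha a}$. This proves (6). ∎

### Lemma 2 (the floor controls the offsets)

Condition on $\mathbf R$ throughout, and let $Y=e^{\beta(R^*-\mu_\beta)}$ and $b=\beta\Delta$. Then $\mathbb EY=1$, $\kappa=\mathbb EY\log Y$ and $d_0=-\mathbb E\log Y$. Both claims are trivial for constant $Y$, so assume otherwise.

*The offset $d_0$.* Let $y_-=\operatorname{ess\,inf}Y$. Then $y_-\in(e^{-b},1)$ and $Y\le y_-e^b$. For $a\in(e^{-b},1)$, let $Y_a$ be the mean-one variable supported on $\{a,ae^b\}$.

The function $a\mapsto\mathbb EY_a\log Y_a$ is continuous and tends to $0$ as $a\downarrow e^{-b}$. By convexity it is at least $\kappa$ at $a=y_-$. Choose $a\le y_-$ at which it equals $\kappa$, and set $z=ae^b$.

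Choose coefficients so that $G(y)=c_0+c_1y+c_2y\log y+\log y$ satisfies $G(a)=G(z)=G'(z)=0$. This linear system is nonsingular. Indeed, a nonzero combination of $1,y,y\log y$ is affine, strictly convex or strictly concave, so it cannot have a double zero and another zero.

By Rolle's theorem, $G'$ vanishes at some $y_1\in(a,z)$, and $G''(y)=(c_2y-1)/y^2$ vanishes in $(y_1,z)$. Hence $c_2>0$, and $G'$ has signs $+,-,+$ on $(a,y_1)$, $(y_1,z)$, $(z,\infty)$. It follows that $G\ge0$ on $[a,\infty)$.

Now $\mathbb EG(Y)\ge0=\mathbb EG(Y_a)$, and the moments of $1,y,y\log y$ agree. Thus $0\le d_0\le-\mathbb E\log Y_a$. With $\theta=\Pr(Y_a=z)$, the fraction in (2) equals $\varphi(-\mathbb E\log Y_a)/\kappa$. The claim follows because $\varphi$ increases on $[0,\infty)$.

*The offset $d_1$ for $\beta\ge1$.* The function $\psi(s)=s\mu_s$ is convex, and $\kappa=\beta\psi'(\beta)-\psi(\beta)$. The tangent inequality $\psi(1)\ge\psi(\beta)-(\beta-1)\psi'(\beta)$ gives

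$$0\le d_1=\psi(\beta)-\beta\psi(1)\le(\beta-1)\kappa.$$

Conclude using $\varphi(d_1)\le d_1$.

*The offset $d_1$ for $\beta<1$.* Let $x=-d_1\in[0,\beta\Delta]$ and $c=(1-\beta)\beta^{-2}e^{(1-\beta)\Delta}$. The function $c\,y\log y-y^{1/\beta}$ is convex on $(0,e^{\beta\Delta}]$, which contains the values of $Y$. Jensen's inequality gives $\mathbb EY^{1/\beta}-1\le c\kappa$, and so

$$e^x-1=(\mathbb EY^{1/\beta})^\beta-1\le\beta c\kappa.$$

Comparing power series, $\varphi(-x)\le\frac x2(e^x-1)\le\frac12\beta^2\Delta c\kappa=(\rho_{\rm pref}-1)\kappa$. ∎

### Proof of Theorem 1

*(i).* Apply Lemmas 1 and 2 with $\alpha=0$, using $B_0(f,\mu)=(f-\mu)^2/2$.

*(ii).* A tilt by a $J$-valued reward at strength at most $\beta$ has density in $[\Gamma^{-1},\Gamma]$. It therefore changes any variance by a factor of at most $\Gamma$. Let $q_s$ be the tilt by $\mu+s(f-\mu)$. Surrogate tilts give $R^*$ and $\mu$ the same mean, so Cauchy–Schwarz yields

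$$|\mathbb E_{q_g}R^*-\mathbb E_{q_\mu}R^*|=\beta\Big|\int_0^1\operatorname{Cov}_{q_s}(\mu,f-\mu)\,ds\Big|\le\beta\Gamma\sqrt{\operatorname{Var}(\mu)\mathcal E_0(g)}.\tag{7}$$

The gain of $q_\mu$ is the integral over $u\in[0,\beta]$ of the variance of $\mu$ under the law proportional to $p\,e^{u\mu}$. It is thus at least $\beta\operatorname{Var}(\mu)/\Gamma$. Combine this with (7).

*(iii).* Let $c=\mathbb E_{q_\mu}R^*$. We have $\mathbb E[(R^*-c)e^{\beta\mu}]=0$ and $\mathbb E[R^*-\mu\mid\mathbf R]=0$. Hence

$$Z(\mathbb E_{q^*}R^*-c)=\mathbb E[(R^*-\mu)(e^{\beta R^*}-e^{\beta\mu})]+\beta^2\,\mathbb E[(\mu-c)B_\beta(R^*,\mu)].$$

The right side is at most $e^{\beta\max J}(\beta+\beta^2\Delta/2)\bar v$. Divide by $Z\ge e^{\beta\min J}$ and add (7).

*(iv).* Part (i) with $f=\mu$ bounds the supremum above. For the converse, put $R^*=\Delta\cdot\mathrm{Bernoulli}(\theta)$ on $\mathsf A$ and $R^*=0$ on $\mathsf B$, and let $b=\beta\Delta$. On $\mathsf A$,

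$$d_0=\log z_\theta-\theta b,\qquad \kappa=\theta be^b/z_\theta-\log z_\theta.$$

By (5), the ratio tends to $1+\varphi(d_0)/\kappa$ as $t\downarrow0$. Taking the supremum over $\theta$ gives $\rho_{\rm val}(b)$.

To estimate this quantity, we use

$$y-1-\log y\le(1+b)(y\log y-y+1)\qquad(y\ge e^{-b}).$$

For $y\ge1$, this follows by comparing second derivatives. For $y=e^{-s}$ with $0\le s\le b$, it follows from

$$(1+s)(y\log y-y+1)-(y-1-\log y)=2-2e^{-s}(1+s+s^2/2)\ge0.$$

Evaluating at the variable $Y$ of Lemma 2 and averaging gives $d_0\le(1+b)\kappa$. Hoeffding's lemma gives $d_0\le b^2/8$. The stated bound follows from $\varphi(d_0)\le\min\{d_0,d_0^2/2\}$.

As $b\to0$, the choice $\theta=1/2$ has $d_0\sim\kappa\sim b^2/8$, so $\varphi(d_0)/\kappa\sim b^2/16$. As $b\to\infty$, the choice $\theta=1-b^{-1/2}$ has $d_0\ge\sqrt b+\log\theta$ and $\kappa\le-\log\theta$. Then $\varphi(d_0)/\kappa\ge(d_0-1)/\kappa\ge(1-o(1))b$. ∎

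### Lemma 3 (extrapolation bias)

*Reduction to order statistics.* The clock of a random candidate has distribution function $F(t)=1-\mathbb Ee^{-tw}$. Let $\tau=F^{-1}$ and $w_0=w(x)$, and apply $F$ to every clock. The competitors become independent uniform variables, while the clock of $x$ gets the probability density

$$h(u)=w_0e^{-w_0\tau(u)}\tau'(u),\qquad h(0)=w_0.$$

Hence $mP_j(x)=\int_0^1h\,b_j$, where $b_j$ is the $\mathrm{Beta}(j,m+1-j)$ density.

*Exactness on polynomials.* With rising factorials, $\int_0^1u^lb_j(u)\,du=(j)_l/(m+1)_l$. This is a polynomial of degree $l$ in $j$, and it vanishes at $j=0$ when $l\ge1$. An $n$th finite difference annihilates polynomials of degree below $n$. Every polynomial $Q$ of degree below $n$ therefore satisfies

$$\sum_{j=1}^n(-1)^{j-1}\binom nj\int_0^1Q\,b_j=Q(0).\tag{8}$$

*Analyticity near zero.* The function $F$ is entire. For complex $|t|\le1/(2C)$, its power series and the conditions $\mathbb Ew=1$, $w\le C$ give

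$$|F(t)-t|\le\frac{\sqrt e-3/2}C<\frac{0.15}C,\qquad |F'(t)-1|\le\sqrt e-1.$$

By Rouché's theorem, $F(t)=u$ has exactly one solution in this disc whenever $|u|<0.35/C$. Since $F'\ne0$ there, $\tau$ and $h$ extend holomorphically to such $u$, and

$$|h(u)|\le w_0\frac{\sqrt e}{2-\sqrt e}\le5C.$$

Cauchy's estimate bounds the $l$th Taylor coefficient of $h$ by $5C(3C)^l$. Let $Q$ be the Taylor polynomial of degree $n-1$. For $0\le u\le1/(6C)$, summing the tail gives $|h-Q|\le10C(3Cu)^n$. For $u>1/(6C)$, we have $|Q|\le5C\sum_{l<n}2^{-l}(6Cu)^l\le10C(6Cu)^n$. Thus, on $[0,1)$,

$$|h(u)-Q(u)|\le10C(6Cu)^n+h(u)\mathbf 1\{u>1/(6C)\}.\tag{9}$$

*The remainder.* Let $j\le n$. The first term in (9) has integral at most $10C(12Cn/m)^n$ against $b_j$.

For the second term, $u^{n+1}b_j(u)$ equals $(j)_{n+1}/(m+1)_{n+1}$ times the $\mathrm{Beta}(j+n+1,m+1-j)$ density. That density is $m+n+1$ times a binomial probability, so

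$$u^{n+1}b_j(u)\le\frac{(j)_{n+1}}{(m+1)_n}\le n\Big(\frac{2n}m\Big)^n.$$

Consequently $b_j(u)\le6Cn(12Cn/m)^n$ for $u>1/(6C)$. Since $\int h=1$, we obtain $\int|h-Q|\,b_j\le16Cn(12Cn/m)^n$. The binomial coefficients sum to less than $2^n$, so (8) completes the proof. ∎

### Proof of Theorem 2

*(i).* Exchangeability gives $\mathbb Ef(x_{(j)})=\mathbb E[mP_jf]$, so $L(g)=\mathbb E[e^f-\tilde wf]$. The score $\mu_1$ is $J$-valued, and $e^{\mu_1}=\mathbb E[w\mid\mathbf R]$. By Lemma 3,

$$\begin{aligned}\mathbb EB_1(f,\mu_1)&=\mathbb E[e^f-e^{\mu_1}-w(f-\mu_1)]\\&=L(g)-L(\mu_1)+\mathbb E[(\tilde w-w)(f-\mu_1)]\le\mathcal E_1(g)+\eta|J|.\end{aligned}$$

Apply Lemmas 1 and 2 with $\alpha=1$.

*(ii).* The gains differ by at most $\Delta\,\mathrm{TV}(q^*,q_g)$. Apply Pinsker's inequality.

*(iii).* We have $\eta\le16Cn4^{-n}$ and $n\le2^{n-1}$.

*(iv).* The loss (1) lies in an interval of length $C+2^n|J|$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical loss is within $(C+2^n|J|)\sqrt{\log(2|\mathcal G|/\delta)/(2M)}$ of its mean. The empirical minimizer loses at most twice this amount. ∎

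### Lemma 4 (rankings hide a change of time)

Call the stated problem $\mathcal P$, with $p(\mathsf A)$ chosen so that $q^*(\mathsf A)=t$. Let $\mathcal P_0$ have the same $p(\mathsf A)$, with $w=1$ on $\mathsf A$ and $w=N$ on $\mathsf B$. Its range is no larger, and its floor is zero.

Put $H(s)=-\log\mathbb Ee^{-s\xi}$, an increasing bijection of $[0,\infty)$. Given the levels, the clocks in $\mathcal P$ are independent, with survival functions $e^{-H(s)}$ on $\mathsf A$ and $e^{-NH(s)}$ on $\mathsf B$. Applying $H$ preserves their order and turns them into the clocks of $\mathcal P_0$. The ranking laws thus agree for every $m$.

If $c$ is achievable, the rule for tolerance $\varepsilon$ returns the same composition $g_\varepsilon$ on both problems. Its divergence on $\mathcal P_0$ is at most $\varepsilon$, so $g_\varepsilon(\mathsf B)-g_\varepsilon(\mathsf A)\to\log N$ as $\varepsilon\downarrow0$. On $\mathcal P$, this means $D_{\mathsf A}-D_{\mathsf B}\to x$. Passing to the limit in the guarantee for $\mathcal P$ and using (5) proves the claim. ∎

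### Proof of Theorem 3

*(i).* The upper bound is (3). In Lemma 4, let $\xi$ equal $1$ with probability $\theta$ and $\zeta\in(0,1)$ otherwise. As $N\to\infty$, the law of large numbers and bounded convergence give

$$\kappa_{\mathsf B}\to0,\qquad x\to x_\infty=\log\mathbb E\xi^\beta-\beta\log\mathbb E\xi.$$

Letting $t\downarrow0$ next shows that

$$\sup_\Delta\rho^*(\beta,\Delta)\ge1+\frac{\varphi(x_\infty)}{\kappa_{\mathsf A}}\ge1+\frac{x_\infty-1}{\kappa_{\mathsf A}}.$$

As $\zeta\downarrow0$, we have $x_\infty\to(\beta-1)\log(1/\theta)$ and $\kappa_{\mathsf A}\to\log(1/\theta)$. The lower bound tends to $\beta-1/\log(1/\theta)$. Let $\theta\downarrow0$.

*(ii).* In Lemma 4, take

$$W=e^{(\Delta-1)/(3-\beta)},\qquad \xi=1+W\cdot\mathrm{Bernoulli}(1/W),\qquad N=\lceil W^{2-\beta}\rceil,\qquad t=\tfrac12.$$

The range $\log(N(W+1))$ is at most $\Delta$ for large $\Delta$. We have $\mathbb E\xi=2$, $\operatorname{Var}\xi\le W$ and $1\le\mathbb E\xi^\beta\to1$. It follows that

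$$\kappa_{\mathsf A}\le\mathbb E[\xi^\beta\log\xi^\beta]=O(W^{\beta-1}\log W).$$

The map $y\mapsto y^\beta$ is $1$-Lipschitz on $[1,\infty)$, and KL is at most $\chi^2$. Hence

$$\kappa_{\mathsf B}\le\frac{\operatorname{Var}(\bar\xi^{\,\beta})}{(\mathbb E\bar\xi^{\,\beta})^2}\le\operatorname{Var}\bar\xi\le W^{\beta-1},\qquad \mathbb E\bar\xi^{\,\beta}\to2^\beta.$$

So $x\to-\beta\log2$, and the numerator in Lemma 4, which equals $\log\cosh(x/2)$, has a positive limit. The denominator is $O(W^{\beta-1}\log W)$, proving (ii).

*(iii).* Put $W=e^\Delta$ and $\epsilon=6\cdot64^{1/\beta}/W$. Let $w=1$ on $\mathsf B$. On $\mathsf A$, let $w=1$ with probability $\epsilon$ (a *light* candidate) and $w=W$ otherwise (a *heavy* candidate). Choose $\delta=p(\mathsf A)$ so that $q^*(\mathsf A)=1/2$. For large $\Delta$,

$$\epsilon\le\tfrac12,\qquad \frac\delta{1-\delta}\le2W^{-\beta},\qquad \delta\le\tfrac1{10}.$$

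The conditional density ratio on $\mathsf A$ is at most $1/(1-\epsilon)$, so $\mathcal K_{\min}\le-\frac12\log(1-\epsilon)\le\epsilon$.

The population PL loss $\mathrm{PL}(s)$ is convex and coercive in $s=g(\mathsf A)-g(\mathsf B)$. We show that its derivative is positive at $e^s=\omega:=6/\epsilon$. Let $a,b$ count the candidates of each level remaining just before a clock rings. The derivative of one query's negative log-likelihood is

$$\sum_{\mathsf B\text{ rings}}\frac{\omega a}{\omega a+b}-\sum_{\mathsf A\text{ rings}}\frac b{\omega a+b}.$$

Heavy candidates number at most $m\delta$ on average, and each contributes at least $-(m-1)/(\omega+m-1)$. All other clocks have rate one. If $a_0\le a$ light candidates remain at time $u$, the expected contribution of these other clocks is

$$\mathbb E\int_0^\infty\frac{b(\omega a-a_0)}{\omega a+b}\,du\ge(\omega-1)\int_0^\infty\mathbb E\frac{a_0b}{\omega a_0+b}\,du.$$

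Here $0/0=0$, and we used that the first integrand is nondecreasing in $a$.

Expand $a_0b$ over the $m(m-1)$ ordered pairs of candidates. A given pair consists of a remaining light candidate and a remaining $\mathsf B$ candidate with probability $\delta\epsilon(1-\delta)e^{-2u}$. Conditional on this event, the denominator has mean at most

$$\omega+1+(m-2)(\omega\delta\epsilon+1)\le2(\omega+m-1).$$

Jensen's inequality and integration over $u$ now give

$$\mathrm{PL}'(\log\omega)\ge\frac{m(m-1)\delta}{\omega+m-1}\Big[\frac{(\omega-1)\epsilon(1-\delta)}4-1\Big]>0,$$

because $(\omega-1)\epsilon\ge5$ and $1-\delta\ge0.9$. The minimizer therefore has $e^s<\omega$, and

$$q_{g_{\rm PL}}(\mathsf A)\le\frac{\delta\,\omega^\beta}{1-\delta}\le\frac1{32}.$$

Since $q^*(\mathsf A)=1/2$, data processing gives $\mathrm{KL}(q^*\|q_{g_{\rm PL}})\ge\frac12\log8>1$.

*(iv).* Let $\vartheta$ list the locations and probabilities of $N$ positive weight atoms on each level. We require positive probabilities and allow locations to coincide. After omitting one probability per level, these parameters form a connected open set.

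For each word $s$ in $\mathsf A,\mathsf B$ of length at most $m$, let $\Phi^N_s(\vartheta)$ be the probability that independent candidates with these levels are ranked in the given order. Give the empty word the value $1$. The map $\Phi^N$ is analytic, and together with $p(\mathsf A)$ it determines the ranking law.

Let $r$ be the largest rank of its Jacobian over all $N$ and $\vartheta$, and fix an $N$ attaining it. By analyticity, points of rank $r$ are dense. Given $\zeta\in(0,1)$, choose such a point $\vartheta_0$ with all locations in $(e^{-\zeta},e^\zeta)$.

Now replace the weight law $\nu_{\mathsf A}$ by the mixture that equals $1/z$ with probability $1-\zeta$ and follows $\nu_{\mathsf A}$ otherwise. Call the resulting vector of word probabilities $\Psi(\vartheta,z)$. Every PL stage probability involving the new atom has the form $zw/(zS+j)$ or $1/(zS+j)$, where $j\ge1$ counts its remaining copies and $S$ is the sum of the other remaining weights. So $\Psi$ extends analytically across $z=0$.

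At $z=0$, candidates with the new atom come first, in uniform order. Therefore

$$\Psi_s(\vartheta,0)=\sum_{s=\mathsf A^js'}\frac{(1-\zeta)^j}{j!}\,\zeta^{\#_{\mathsf A}(s')}\,\Phi^N_{s'}(\vartheta),$$

where the sum is over all ways to remove $j\ge0$ initial letters $\mathsf A$, and $\#_{\mathsf A}$ counts the letters $\mathsf A$. This linear transformation of $\Phi^N$ is triangular in word length with nonzero diagonal. Hence $\partial_\vartheta\Psi(\vartheta_0,0)$ has rank $r$.

For $z>0$, the map $\Psi$ factors smoothly through $\Phi^{N+1}$, after splitting one atom on $\mathsf B$. All minors of order $r+1$ of its full Jacobian vanish there, and by analyticity they vanish near $(\vartheta_0,0)$. Thus $\Psi$ has constant rank $r$ near this point, and $\partial_z\Psi$ lies in the column span of $\partial_\vartheta\Psi$.

By the constant rank theorem, the level set through $(\vartheta_0,0)$ is a manifold with a tangent vector whose $z$-component is nonzero. It therefore contains a curve $(\vartheta(z),z)$ with $\vartheta(z)\to\vartheta_0$ as $z\to0$.

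For small $z>0$ and a common $p(\mathsf A)$, the problems on this curve share one ranking law. Bounding their conditional density ratios gives $\kappa_{\mathsf A}\le-\log(1-\zeta)$ and $\kappa_{\mathsf B}\le2\beta\zeta$. Choose $\zeta$ so that both bounds are at most $\varepsilon$.

Fix a small $z_1>0$ and choose $p(\mathsf A)$ so that $q^*(\mathsf A)=0.01$ in that problem. For sufficiently small $z_2>0$, the same $p(\mathsf A)$ gives $q^*(\mathsf A)\ge0.99$. Any composition has $q_g(\mathsf A)\ge1/2$ or $q_g(\mathsf A)\le1/2$. By data processing, its divergence on one of the two problems is at least $\mathrm{KL}(\mathrm{Bernoulli}(0.99)\,\|\,\mathrm{Bernoulli}(1/2))>1/2$. ∎
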